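# Continuous Time Jump Markov Decision Processes with Several Discount Rates: Replacing Randomization by Switching

Claude

*Autonomous unpublished manuscript*

This paper studies when one nonrandomized policy that switches actions between jumps can replace a randomized policy for many discount rates at once. The model has a countable state space, finite action sets, and bounded intensities. For $d$ discount rates, every $K$-randomized stationary policy has the same occupation measures as a $dK$-switching stationary policy, and the number $dK$ cannot be reduced in general. For a set of rates bounded away from zero, a stationary policy that randomizes can be replaced exactly if and only if the reciprocals of the rates have a finite sum. If such a policy uses at most two actions in each state, the least worst-case error attainable with $n$ switches per sojourn, over all rates above a fixed positive level, is $\exp(-\pi\sqrt n+O(\ln n))$. The lower bound holds for all nonrandomized strategies, including history-dependent ones. When the action sets have bounded size, exact replacement for finitely many rates and a root-exponential upper bound extend to all randomized policies that ignore past sojourn times. For strategies that use these times, exact replacement can fail already for two rates.

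*Key words:* continuous time jump Markov decision process; switching policy; occupation measure; Müntz condition; Zolotarev number

*MSC subject classification:* Primary: 90C40; secondary: 41A20, 44A60

**1. Introduction.** We study the replacement of randomization by switching in continuous time jump Markov decision processes (CTJMDPs) when there is more than one discount rate. For a fixed rate $\alpha$, Feinberg (2004, Theorem 5.2 and Corollary 8.1) showed that randomization among $m$ actions at a state can be replaced by using these actions in turn, with $m-1$ deterministic switching times counted from the last jump. The occupation measure does not change. This is the reason why constrained discounted CTJMDPs, unlike their discrete-time counterparts, have nonrandomized optimal policies under the usual assumptions.

The switching times, however, are computed from $\alpha$, and the replacement is designed for that rate only. This matters when criteria are discounted at different rates, as in Feinberg and Shwartz (1995), when the discount function is a mixture of exponentials, or when the rate is only known to lie in an interval. We ask for which sets $\Lambda$ of rates a single replacement exists, and how many switches it needs. For countable state models with finite action sets and bounded intensities, and for a stationary policy that randomizes, the answers are as follows.

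(i) If $\Lambda$ has $d$ elements, $d$ switching points per randomization suffice. They are necessary for a switching stationary policy at a state where two actions are mixed.

(ii) If $\inf\Lambda>0$, an exact nonrandomized replacement exists if and only if $\sum_{\alpha\in\Lambda}1/\alpha<\infty$.

(iii) If $\Lambda=[\alpha_*,\infty)$ with $\alpha_*>0$, and at most two actions are mixed in each state, accuracy $\varepsilon$ requires and is achieved by $(1+o(1))\pi^{-2}\ln^2(1/\varepsilon)$ switches per sojourn. For a larger bounded number of actions we determine the number of switches within a factor smaller than 2.

Several ways to simplify randomized strategies are known. For bounded intensities, Feinberg et al. (2022) matched any strategy, for all discount rates, by a Markov strategy, but that strategy is randomized. Piunovskiy (2018) showed that such relaxed strategies are not realizable and introduced realizable substitutes, which switch at random times. Purification theorems for atomless models, such as Feinberg and Piunovskiy (2019), preserve finitely many criteria and do not count switches. Approximations on a time grid have errors of first order in the mesh; see Sager et al. (2012) for deterministic systems and Zhong and Ouyang (2026) for jump processes with actions held between grid points. With well-placed switches, our errors decay faster than any power of their number.

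The closest results belong to the theory of moments. If all actions at a state have the same jump intensity, the problem is linear. The two-action case of (i) is then an instance of Markov's $L$-problem (Krein and Nudel'man 1977), and its link with $L^1$ approximation is classical (Hobby and Rice 1965). In this linear case, the existence of a measurable solution in (ii) can be deduced from Kingman and Robertson (1968) and Borwein and Erdélyi (1997). In a general CTJMDP, moving one switching time changes the survival probability at all later times, and we have to control this feedback. Root-exponential rates go back to Newman (1964) and Ganelius (1976), and they also occur for exponential sums (Braess and Hackbusch 2005). We are not aware of earlier bounds of this type, upper or lower, for the number of switches in a decision process.

Section 2 introduces the model, and §3 reduces the problem to one sojourn. Section 4 deals with finite sets of rates. Its main tool, Lemma 4.2, obtains the switching times as zeros of exponential polynomials that solve a system of coupled convex problems. Theorem 4.3 treats arbitrary randomized policies. Section 5 proves (ii).

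Section 6 proves (iii). It also bounds the best error in one sojourn, for an arbitrary set of rates, from above and below by Zolotarev numbers. For two actions and a compact interval of rates, this gives the exact geometric rate. Section 7 shows that two restrictions are essential: the given policy must ignore past sojourn times, and the intensities must be known. The appendix contains the analytic lemmas.

**2. Definitions.** We use the model of Feinberg (2004, §§2 and 7) under the following standing assumptions:

(i) the state space $X$ is finite or countable;

(ii) the set $D(x)$ of actions available at $x$ is finite and nonempty;

(iii) the intensities $q(y|x,a)\ge0$ satisfy $q(x|x,a)=0$ and $q(x,a):=\sum_yq(y|x,a)\le M$ for a constant $M>0$.

Let $\omega_n=x_0,\xi_0,\dots,\xi_{n-1},x_n$ list the states and sojourn times up to the $n$th jump. A *randomized strategy* $\sigma$ measurably assigns probabilities $\sigma(a|\omega_n,t)$ to the actions in $D(x_n)$, where $t$ is the time since that jump. The process then jumps to $y$ with intensity $\sum_aq(y|x_n,a)\sigma(a|\omega_n,t)$. A strategy is *nonrandomized* if all these probabilities are 0 or 1. We denote strategies by $\sigma$ and $\varphi$, and reserve $\pi$ for the number.

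A *randomized policy* is a strategy that does not depend on $\xi_0,\dots,\xi_{n-1}$. It may depend on $t$. By formula (8.6) in Feinberg (2004), this class includes the Markov policies that draw an action at each jump and hold it until the next one. A *switching policy* is a nonrandomized policy. It is *switching stationary* if it depends only on $(x_n,t)$, and *$K$-switching stationary* if, in addition, it has at most $K$ switching times in all states together.

A *randomized stationary policy* depends only on $x_n$. For such a policy, $m(x)$ is the number of actions that have positive probability at $x$. The policy is *$K$-randomized* if $\sum_x(m(x)-1)\le K$.

Let $X_t$ be the state and $\sigma_t(a)$ the probability assigned to $a$ at the actual time $t$. The occupation measure for a discount rate $\alpha>0$ is
$$H^\sigma_\alpha(x;y,a)=\mathbb E^\sigma_x\int_0^\infty e^{-\alpha t}I\{X_t=y\}\sigma_t(a)\,dt.$$
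We set
$$\Delta_\alpha(x;\varphi,\sigma)=\sum_{y,a}\big|H^\varphi_\alpha(x;y,a)-H^\sigma_\alpha(x;y,a)\big|.$$
This is the largest difference between the expected discounted rewards of $\varphi$ and $\sigma$ over all reward rates bounded by 1 in absolute value. Rewards earned at jumps can be included in the reward rates (Feinberg 2004, Corollary 4.4).

For $\Lambda\subset(0,\infty)$, two strategies are *$\Lambda$-equivalent* if $\Delta_\alpha(x;\varphi,\sigma)=0$ for all $x\in X$ and $\alpha\in\Lambda$. Such strategies are interchangeable in every constrained problem whose criteria are discounted at rates from $\Lambda$.

**3. Reduction to a single sojourn.** Fix a state $x$ and write $q_a=q(x,a)$. A *schedule* is a measurable map $u$ from $[0,\infty)$ to the probability vectors on $D(x)$. It is *pure* if its coordinates take only the values 0 and 1. A pure schedule has at most $n$ *switches* if, up to a null set, it is constant on each of $n+1$ intervals that cover $[0,\infty)$. Put
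$$S_u(t)=\exp\Big(-\int_0^t\sum_aq_au_a(s)\,ds\Big),\qquad h_a(u,\alpha)=\int_0^\infty e^{-\alpha t}S_u(t)u_a(t)\,dt.$$
Differentiating $e^{-\alpha t}S_u(t)$ gives
$$\sum_a(\alpha+q_a)h_a(u,\alpha)=1.\tag{3.1}$$
For a constant schedule $p$ we have $h(p,\alpha)=p/(\alpha+\bar q)$, where $\bar q=\sum_ap_aq_a$. By (3.1), if $h(u,\alpha)$ is proportional to $p$, then it equals $h(p,\alpha)$. We write $\gamma$ for the smallest positive coordinate of $p$ and $\|\cdot\|$ for the $\ell^1$ norm. Integrals without limits are over $[0,\infty)$.

A randomized policy is a choice of a schedule for each sequence of states $x_0,\dots,x_n$.

**Lemma 3.1.** (i) *If the schedules of two policies have the same vector $h(\cdot,\alpha)$ after every sequence of states, the policies are $\{\alpha\}$-equivalent.*

(ii) *Suppose that $\varphi$ and $\sigma$ use schedules $u^y$ and $v^y$ that depend only on the current state $y$. Let $\epsilon(y)=\|h(u^y,\alpha)-h(v^y,\alpha)\|$. Then*
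$$(2+M/\alpha)^{-1}\epsilon(x)\le\Delta_\alpha(x;\varphi,\sigma)\le(1+M/\alpha)^3\sup_y\epsilon(y).$$

*Proof.* Under a policy, the expected discount factor at the $n$th jump, on the event that the visited states are $x_0,\dots,x_n$, is
$$\prod_{k<n}\sum_bh_b(u^{x_0\dots x_k},\alpha)\,q(x_{k+1}|x_k,b).$$
The following sojourn contributes this number times $h_a(u^{x_0\dots x_n},\alpha)$ to $H_\alpha(x_0;x_n,a)$. This proves (i).

In case (ii), $H^\varphi_\alpha(x;y,a)=\nu(y)h_a(u^y,\alpha)$, where $\nu=\delta_x(I-\beta)^{-1}$ and $\beta(y,z)=\sum_bh_b(u^y,\alpha)q(z|y,b)$. Because $1/(\alpha+M)\le\|h\|\le1/\alpha$, identity (3.1) shows that the row sums of $\beta$ are at most $M/(\alpha+M)$. Hence $\|\nu\|\le1+M/\alpha$. By the resolvent identity, the vectors $\nu$ for the two policies differ by at most $(1+M/\alpha)^2M\sup_y\epsilon(y)$. The upper bound follows.

For the lower bound, (3.1) gives $\nu(x)=\sum_a(\alpha+q_a)H^\varphi_\alpha(x;x,a)$, and $\nu(x)\ge1$. Thus the two values of $\nu(x)$ differ by at most $(\alpha+M)\Delta_\alpha$. Because $h_a(u^x,\alpha)=H^\varphi_\alpha(x;x,a)/\nu(x)$, we obtain $\epsilon(x)\le\Delta_\alpha+(\alpha+M)\Delta_\alpha/\alpha$. □

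The next lemma is the source of our lower bounds for history-dependent strategies.

**Lemma 3.2.** *Let $\sigma$ be a randomized stationary policy, $p=\sigma(\cdot|x)$, and $0<p_a<1$. Let $\varphi$ be a nonrandomized strategy that uses the schedule $u$ in the first sojourn when started at $x$. Set*
$$\psi(t)=\mathbb E^\varphi_xI\{X_t=x\}\varphi_t(a)-p_a\mathbb P^\sigma_x\{X_t=x\},\qquad t_*=\gamma/(4M).$$
*Then $|\psi|\le1$, and the Laplace transform of $\psi$ satisfies $|\hat\psi(\alpha)|\le\Delta_\alpha(x;\varphi,\sigma)$. On $[0,t_*]$, the function $\psi$ has the sign of $u_a-p_a$, and $|\psi|\ge\gamma/2$.*

*Proof.* The transform equals $H^\varphi_\alpha(x;x,a)-H^\sigma_\alpha(x;x,a)$. Under either strategy, a jump occurs by time $t$ with probability at most $Mt$. Therefore $|\psi(t)-(u_a(t)-p_a)|\le2Mt$, while $|u_a(t)-p_a|\ge\gamma$. □

**4. Finite sets of discount rates.** In this section $\Lambda=\{\alpha_1<\dots<\alpha_d\}$, and $\alpha_0$ is a fixed number in $(0,\alpha_1)$.

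**Theorem 4.1.** *Let $\sigma$ be a randomized stationary policy.*

(i) *There is a $\Lambda$-equivalent switching stationary policy with at most $d(m(x)-1)$ switches at each state $x$. In particular, a $K$-randomized stationary policy is $\Lambda$-equivalent to a $dK$-switching stationary policy.*

(ii) *Every $\Lambda$-equivalent switching stationary policy has at least $dm(x)/2$ switches at each state with $m(x)\ge2$. Thus $dK$ is the exact minimum if $\sigma$ mixes two actions at $K$ states and does not randomize elsewhere.*

We first construct the schedule at one state. Let $1,\dots,m$, $m\ge2$, be the actions with $p_a>0$, in any order, and put $\theta_k=p_k/(p_k+\dots+p_m)$. For $z\in\mathbb R^d$ let
$$P_z(t)=e^{-\alpha_0t}+\sum_{i=1}^dz_ie^{-\alpha_it}.$$
For $c=(c_1,\dots,c_{m-1})\in(\mathbb R^d)^{m-1}$, let $u^c$ be the pure schedule that selects the first $k$ with $P_{c_k}(t)>0$, and selects $m$ if there is no such $k$. By Lemma A.1, it has at most $d(m-1)$ switches. Put $w^c_k=S_{u^c}\,(u^c_k+\dots+u^c_m)$.

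**Lemma 4.2.** *There is $c$ such that $h(u^c,\alpha_i)=h(p,\alpha_i)$ for $i=1,\dots,d$. In addition, for these $i$ and for $k<m$,*
$$\int e^{-\alpha_it}\big(I\{P_{c_k}>0\}-\theta_k\big)w^c_k\,dt=0,\tag{4.1}$$
$$\int e^{-\alpha_it}w^c_k\,dt\ge\frac{\gamma}{\alpha_i+M},\qquad\int|P_{c_k}|\,w^c_k\,dt\le\frac1{\gamma\alpha_0}.\tag{4.2}$$

*Proof.* Let $\rho_k(y)=(1-\theta_k)y^++\theta_ky^-$, so that $\gamma|y|\le\rho_k(y)\le|y|$. Define
$$\Phi_k(z;c)=\int\rho_k(P_z(t))\,w^c_k(t)\,dt.$$
Each $P_z$ has finitely many zeros. By dominated convergence, $\Phi_k$ is jointly continuous and is differentiable in $z$. Its partial derivatives at $z=c_k$ are the integrals in (4.1). It is also convex in $z$.

Let $\mathcal W$ be the set of measurable functions $0\le w\le1$ with $\int e^{-\alpha_1t}w\,dt\ge\gamma/(\alpha_1+M)$. This set is weak\* compact and does not contain 0. Hence
$$\kappa=\min\Big\{\int\Big|\sum_{i=1}^dz_ie^{-\alpha_it}\Big|\,w\,dt:\ \|z\|=1,\ w\in\mathcal W\Big\}>0.$$
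Fix $R>(1+1/\gamma)/(\kappa\alpha_0)$. By Kakutani's theorem, there is $c$ such that each $c_k$ minimizes $\Phi_k(\cdot\,;c)$ over the ball $\|z\|\le R$. We omit the superscript $c$. Comparison with $z=0$ gives
$$\gamma\int|P_{c_k}|w_k\,dt\le\Phi_k(c_k;c)\le\Phi_k(0;c)\le1/\alpha_0,$$
which is the second inequality in (4.2).

We prove (4.1) by induction on $k$. Assume that it holds for all $j<k$. Because $I\{P_{c_j}>0\}w_j=S_uu_j=w_j-w_{j+1}$ and $w_1=S_u$,
$$\int e^{-\alpha_it}w_k\,dt=(p_k+\dots+p_m)\int e^{-\alpha_it}S_u\,dt.\tag{4.3}$$
As $S_u\ge e^{-Mt}$, this gives the first inequality in (4.2), and so $w_k\in\mathcal W$. Therefore
$$\kappa\|c_k\|-1/\alpha_0\le\int|P_{c_k}|w_k\,dt\le1/(\gamma\alpha_0),$$
and $\|c_k\|<R$. The gradient vanishes at an interior minimum, which is (4.1).

Thus (4.3) holds for all $k\le m$. It shows that $h(u,\alpha_i)$ is proportional to $p$, and hence equal to $h(p,\alpha_i)$. □

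*Proof of Theorem 4.1.* Statement (i) follows from Lemmas 4.2 and 3.1(i).

For (ii), let $u$ be the schedule at $x$. Lemma 3.1(ii) gives $h(u,\alpha_i)=h(p,\alpha_i)$. For each of the $m(x)$ actions with $p_a>0$, the nonvanishing function $S_u(u_a-p_a)$ is therefore orthogonal to $d$ exponentials. By Lemma A.1, $u_a$ changes its value at least $d$ times. Each switch changes two coordinates of $u$. □

For general policies we obtain a bound that is still linear in $d$ and independent of the intensities. We make no attempt to optimize its dependence on $m$.

**Theorem 4.3.** *If $|D(x)|\le m$ for all $x$, then every randomized policy is $\Lambda$-equivalent to a switching policy with at most $dm^4$ switches in each sojourn. If the schedules of the given policy depend only on the current state, the switching policy can be chosen stationary.*

*Proof.* By Lemma 3.1(i), it suffices to match $h(u)=(h_a(u,\alpha_i))_{a,\,1\le i\le d}$ for one schedule.

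*Step 1: reduction to an optimization problem.* The set of schedules is weak\* compact, and $h_a(\cdot,\alpha)$ is continuous on it. The functions $f=S_uu$ form a convex set: they are exactly the nonnegative vector functions for which $S=\sum_af_a$ satisfies $S(t)=1-\int_0^t\sum_aq_af_a\,ds$. Hence the range $\mathcal C$ of $h$ is compact and convex. The pure schedules with at most $dm^4$ switches have a compact image in $\mathcal C$. It is therefore enough to match points $y$ in the relative interior of $\mathcal C$.

Fix a vector $z=(z_a)$, to be specified in Step 2, and let $u$ maximize $\sum_az_ah_a(u,\alpha_0)$ subject to $h(u)=y$. The maximum is a concave function of $y$ and has a supergradient at our point. Consequently, $u$ maximizes over all schedules a functional
$$J(u)=\int S_u\sum_ar_au_a\,dt,\qquad r_a(t)=z_ae^{-\alpha_0t}+\sum_{i=1}^dz_{ai}e^{-\alpha_it}.$$
Put $V(t)=S_u(t)^{-1}\int_t^\infty S_u\sum_ar_au_a\,ds$ and $\ell_a=r_a-q_aV$. Then $V(t)\to0$ as $t\to\infty$, and $V'=-\sum_au_a\ell_a$ almost everywhere. For any schedule $v$, integration of $(S_vV)'$ gives
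$$J(v)-J(u)=\int S_v\sum_a(v_a-u_a)\ell_a\,dt.$$
Hence $u(t)$ is almost everywhere concentrated on the maximizers of $\ell_a(t)$. In particular, $V'=-\max_a\ell_a$ is continuous.

*Step 2: exceptional times.* For each pair of actions define
$$F_{ab}=\begin{cases}r_a-r_b,&q_a=q_b,\\ r_a'-r_b'+q_ar_b-q_br_a,&q_a\ne q_b.\end{cases}$$
For each triple whose intensities are not all equal, define
$$F_{abc}=(q_a-q_c)(r_a-r_b)-(q_a-q_b)(r_a-r_c).$$
Permuting the indices changes at most the signs of these functions, and $F_{abc}$ is unchanged if $r$ is replaced by $\ell$.

In each of them, the coefficient of $e^{-\alpha_0t}$ is a nonzero linear form in $z$. For $q_a\ne q_b$, for example, it is $(\alpha_0+q_a)z_b-(\alpha_0+q_b)z_a$. Choose $z$ so that none of these forms vanishes. By Lemma A.1, the functions have at most $d\binom m2+d\binom m3=d\binom{m+1}3$ zeros in all.

*Step 3: switches between exceptional times.* Consider an open interval that contains none of these zeros. On it, two actions of equal intensity never have equal values of $\ell$, and no three actions do. If $\ell_a=\ell_b$ is the maximum at some time, then at that time
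$$(\ell_a-\ell_b)'=r_a'-r_b'+(q_a-q_b)\ell_a=F_{ab}\ne0.$$
Thus ties for the maximum are isolated and $u$ is pure. Moreover, switches between $a$ and $b$ can go in only one direction on this interval.

We claim that no action is used, abandoned, and used again on the interval. Otherwise a shortest such cycle consists of at least three distinct actions. Let $a$ have the largest intensity in the cycle, and let $b$ and $c$ be its predecessor and successor. Then $b\ne c$ and $q_b,q_c<q_a$. At the switch from $b$ to $a$ we have $\ell_a=\ell_b>\ell_c$, so $F_{abc}<0$. At the switch from $a$ to $c$ we have $\ell_a=\ell_c>\ell_b$, so $F_{abc}>0$. This is impossible, because $F_{abc}$ has no zeros on the interval.

Therefore $u$ has at most $m\big(d\binom{m+1}3+1\big)-1\le dm^4$ switches. □

**5. Infinite sets of discount rates.** The condition for exact replacement does not depend on the model or on the probabilities used by the policy.

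**Theorem 5.1.** *Let $\inf\Lambda>0$, and let $\sigma$ be a randomized stationary policy with $m(x)\ge2$ for at least one state $x$. The following statements are equivalent:*

(i) $\sum_{\alpha\in\Lambda}1/\alpha<\infty$;

(ii) *$\sigma$ is $\Lambda$-equivalent to a switching stationary policy that has, at each state and for each $\varepsilon>0$, finitely many switching times in $[\varepsilon,\infty)$;*

(iii) *$\sigma$ is $\Lambda$-equivalent to some nonrandomized strategy.*

*Proof.* Clearly (ii) implies (iii). Assume (iii), and take $\psi$ from Lemma 3.2. Its transform vanishes on $\Lambda$, is not identically zero, and is bounded and analytic in the half-plane $\operatorname{Re}\alpha>\frac12\inf\Lambda$. The Blaschke condition for its zeros gives (i).

Assume (i). In view of Theorem 4.1, we may suppose that $\Lambda=\{\alpha_1<\alpha_2<\cdots\}$ is infinite, so that $\alpha_i\to\infty$. Fix $\alpha_0\in(0,\alpha_1)$ and a state at which $\sigma$ randomizes. Apply Lemma 4.2 to the first $d$ rates, and denote the resulting objects by $u^d$, $P^d_k$, and $w^d_k$. The functions
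$$Q^d_k(t)=e^{\alpha_0t}P^d_k(t)$$
have constant term 1 and exponents $\lambda_i=\alpha_i-\alpha_0$ with $\sum_i1/\lambda_i<\infty$.

Fix $\varepsilon>0$ and choose $j$ so large that
$$2\eta:=\frac{\gamma}{\alpha_j+M}-\frac{e^{-\alpha_j\varepsilon}}{\alpha_j}>0.$$
For $d\ge j$, the first inequality in (4.2) and $w^d_k\le1$ give $\int_0^\varepsilon w^d_k\,dt\ge2\eta$. By the second inequality, the integral of $w^d_k$ over $\{|P^d_k|>1/(\gamma\alpha_0\eta)\}$ is at most $\eta$. Hence $|Q^d_k|\le e^{\alpha_0\varepsilon}/(\gamma\alpha_0\eta)$ on a subset of $[0,\varepsilon]$ of measure at least $\eta$. Lemma A.4 now gives
$$|Q^d_k(z)-1|\le C_\varepsilon e^{-\lambda_1\operatorname{Re}z/2},\qquad\operatorname{Re}z-|\operatorname{Im}z|\ge2\varepsilon,$$
with $C_\varepsilon$ independent of $d\ge j$.

By Montel's theorem, along a subsequence all $Q^d_k$ converge locally uniformly in the sector $|\operatorname{Im}z|<\operatorname{Re}z$ to analytic functions $Q_k$. These tend to 1 at $+\infty$, so they have finitely many zeros in each $[\varepsilon,\infty)$. Let $u$ select the first $k$ with $Q_k(t)>0$, and $m$ if there is none. Along the subsequence, $u^d(t)\to u(t)$ at every $t>0$ other than these zeros. Dominated convergence gives $h(u,\alpha_i)=h(p,\alpha_i)$ for all $i$, and Lemma 3.1(i) gives (ii). □

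By Theorem 4.1(ii), the switching times in (ii) must accumulate at 0 when $\Lambda$ is infinite.

Theorem 5.1 also shows where randomization becomes indispensable in constrained problems. Consider one state, two actions, and the constraints $\alpha H_\alpha(x;x,a)\ge1/2$ for both actions and all $\alpha\in\Lambda$, where $\inf\Lambda>0$. Equal probabilities are always feasible. A feasible nonrandomized strategy exists for $\Lambda=\{1,4,9,\dots\}$, but not for $\Lambda=\{1,2,3,\dots\}$ or for a nondegenerate interval.

**6. Approximation with a limited number of switches.** We first consider all rates above a level $\alpha_*>0$, and set
$$\Delta(x;\varphi,\sigma)=\sup_{\alpha\ge\alpha_*}\Delta_\alpha(x;\varphi,\sigma).$$
This quantity also bounds the error for any discount function that is a probability mixture of the exponentials $e^{-\alpha t}$, $\alpha\ge\alpha_*$. The Zolotarev numbers $Z_n(\Gamma,v)$ used below are defined in (A.1).

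**Theorem 6.1.** (i) *For each $d\ge1$ there is a set $\Lambda_d$ of $d$ rates, depending only on $d$ and $\alpha_*$, such that any two $\Lambda_d$-equivalent strategies satisfy*
$$\Delta(x;\varphi,\sigma)\le C\,d\,e^{-\pi\sqrt d}/\alpha_*,\qquad x\in X,\tag{6.1}$$
*where $C$ is an absolute constant. Thus (6.1) is achieved by a switching stationary policy with at most $d(m-1)$ switches per state if $\sigma$ is randomized stationary with $m(\cdot)\le m$. It is achieved by a switching policy with at most $dm^4$ switches per sojourn if $\sigma$ is any randomized policy and $|D(\cdot)|\le m$.*

(ii) *Let $\sigma$ be randomized stationary and $m=m(x)\ge2$. Every nonrandomized strategy $\varphi$ that has at most $n$ switches in the first sojourn when started at $x$ satisfies*
$$\Delta(x;\varphi,\sigma)\ge c\,(n+1)^{-3/2}e^{-\pi\sqrt{2n/m}},$$
*where $c>0$ depends only on $\sigma(\cdot|x)$, $M$, and $\alpha_*$.*

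*Proof.* (i) Choose distinct $\alpha_1,\dots,\alpha_d$ that attain $Z_d([\alpha_*,\infty),1/s)$ within a factor of 2. For a reward rate bounded by 1 in absolute value, the difference between the expected rewards of $\varphi$ and $\sigma$ is the Laplace transform of a function bounded by 2. It vanishes at each $\alpha_i$. By Lemma A.2,
$$\Delta_\alpha(x;\varphi,\sigma)\le\frac{4e(d+1)}\alpha\prod_{i=1}^d\Big|\frac{\alpha-\alpha_i}{\alpha+\alpha_i}\Big|.$$
Now apply (A.2) and Theorems 4.1 and 4.3.

(ii) Let $k=\lfloor2n/m\rfloor$, and let $u$ be the first schedule of $\varphi$. For some action with $p_a>0$, the function $u_a$ changes its value at most $k$ times. Take $\psi$ and $t_*$ from Lemma 3.2. Let $\psi_*$ equal $\psi$ before $t_*$ and $\pm\gamma/2$ afterwards, with the sign that $\psi$ has just before $t_*$. Then $|\psi_*|\ge\gamma/2$, and $\psi_*$ has at most $k$ sign changes. For $s\ge s_*\ge\alpha_*$,
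$$|\hat\psi_*(s)|\le E:=\Delta(x;\varphi,\sigma)+2e^{-s_*t_*}/s_*.$$

Apply Lemma A.3 with $\Gamma=[s_*,\infty)$ and $v(s)=1/s$. If the resulting function $g$ satisfied $|g|<\gamma/2$, then $\psi_*-g$ would be nonzero and have at most $k$ sign changes, which the lemma excludes. Hence $4(k+1)E/Z_k\ge\gamma/2$, and (A.2) gives
$$E\ge\frac{\gamma e^{-\pi\sqrt k}}{8(k+1)s_*}.$$
Choose $s_*=\max\{\alpha_*,\ t_*^{-1}(\pi\sqrt k+\ln(32(k+1)/\gamma))\}$. Then $2e^{-s_*t_*}/s_*$ is at most half of the right-hand side. Because $s_*=O(\sqrt{k+1})$ and $k\le n$, the assertion follows. □

**Corollary 6.2.** *Let $\sigma$ be randomized stationary and $m=m(x)=\max_ym(y)\ge2$. Let $N(\varepsilon)$ be the least $n$ for which a nonrandomized strategy with at most $n$ switches per sojourn achieves $\Delta(x;\varphi,\sigma)\le\varepsilon$. As $\varepsilon\to0$,*
$$\frac m2-o(1)\le\frac{\pi^2N(\varepsilon)}{\ln^2(1/\varepsilon)}\le m-1+o(1).$$
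*If $m=2$, the least error attainable with $n$ switches per sojourn is $\exp(-\pi\sqrt n+O(\ln n))$.*

For a bounded set of rates the convergence is faster, and the mean intensity $\bar q$ enters the rate. Fix a state and a probability vector $p$ with $m\ge2$ positive coordinates. Let $\Lambda\subset(0,\infty)$ be any nonempty set, let $\Gamma=\Lambda+\bar q$, and let $v$ be a bounded positive function on $\Gamma$. Define
$$E_n=\inf_u\ \sup_{s\in\Gamma}\ v(s)\,s\,\|h(u,s-\bar q)-h(p,s-\bar q)\|,$$
where $u$ ranges over the pure schedules with at most $n$ switches. The factor $s$ makes this a relative error, because $\|h(p,s-\bar q)\|=1/s$.

**Theorem 6.3.** *Let $k=n$ if $m=2$, and $k=\lfloor2n/m\rfloor+1$ if $m\ge3$. Then*
$$c\,(n+1)^{-2}Z_k(\Gamma,v)\le E_n\le17(n+1)Z_{\lfloor n/(m-1)\rfloor}(\Gamma,v),$$
*where $c>0$ depends only on $p$, the intensities at the state, and $M$.*

*Proof of the upper bound.* Number the actions in the support of $p$ so that $q_1\ge\dots\ge q_m$, and let $d=\lfloor n/(m-1)\rfloor$. If $d=0$, always use action 1; the relative error is at most 2. Otherwise take any rates $0<\alpha_1<\dots<\alpha_d$ and the schedule $u$ from Lemma 4.2. Because $P_{c_1}>0$ for large $t$, this schedule eventually uses action 1. Hence $T(\alpha)=\int e^{-\alpha t}S_u\,dt$ is finite, and (3.1) holds, for all $\alpha>-\bar q$. We claim that
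$$T(\alpha)\le2/(\alpha+\bar q),\qquad\alpha>-\bar q.\tag{6.2}$$

For $j<m$, put $f_j=(I\{P_{c_j}>0\}-\theta_j)w_j$. By (4.1), (4.2), and Lemma A.1, this function has at least $d$ sign changes. It has the sign of $P_{c_j}$ wherever both are nonzero, so $P_{c_j}$ has exactly $d$ real zeros, all simple.

For $-\bar q<\alpha<\alpha_1$, let $\tilde P=e^{-\alpha t}+\sum_{i=1}^d\tilde c_ie^{-\alpha_it}$ vanish at these zeros. It has no other zeros and is positive for large $t$, so it has the sign of $P_{c_j}$. By (4.1),
$$\int e^{-\alpha t}f_j\,dt=\int\tilde Pf_j\,dt\ge0.$$

Let $\bar q_j$ be the mean of $q_j,\dots,q_m$ with weights proportional to $p_j,\dots,p_m$. Because $\bar q_j=\theta_jq_j+(1-\theta_j)\bar q_{j+1}$, telescoping gives
$$S_u\Big(\sum_aq_au_a-\bar q\Big)=\sum_{j<m}(q_j-\bar q_{j+1})f_j,$$
and all coefficients on the right are nonnegative. By (3.1), $(\alpha+\bar q)T(\alpha)\le1$ for $-\bar q<\alpha<\alpha_1$. For $\alpha\ge\alpha_1$ we have $\alpha T(\alpha)\le1$ and $\bar qT(\alpha)\le\bar qT(\alpha_1)\le1$. This proves (6.2).

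For any choice of signs, the function $F(s)=\sum_a\pm(h_a(u,s-\bar q)-p_a/s)$ is analytic for $\operatorname{Re}s>0$, is bounded by $3/\operatorname{Re}s$, and vanishes at $s_i=\alpha_i+\bar q$. By Lemma A.2, the relative error at $s$ is at most
$$6e(d+1)\prod_{i=1}^d\Big|\frac{s-s_i}{s+s_i}\Big|.$$
Take the infimum over the rates $\alpha_i$, using the remark after (A.1).

*Proof of the lower bound.* Assume that $Z_k>0$, and let $u$ have at most $n$ switches and finite weighted error $E$. Select an action $a$ with $p_a>0$ as follows. If $m=2$, require $q_a\le\bar q$. If $m\ge3$, require that $u_a$ change its value at most $2n/m$ times. Let $n_a$ be the number of these changes, and call the maximal intervals on which $u_a=1$ the $a$-intervals.

Put $W=e^{\bar qt}S_u$. For $\lambda\in[\gamma/12,\gamma/6]$ define
$$\psi=W(u_a-p_a+\lambda)-\lambda=\sum_b\big(I\{b=a\}-p_a+\lambda\big)(Wu_b-p_b).$$
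The coefficients in the sum are at most 1 in absolute value, so $v(s)s|\hat\psi(s)|\le E$ on $\Gamma$. Outside the $a$-intervals, $\psi\le-\lambda$. On them, $\psi=\beta W-\lambda$, where $\beta=1-p_a+\lambda\ge\gamma$, and $W'=(\bar q-q_a)W$.

Let $\varepsilon=4(k+1)^2E/Z_k$. Lemma A.3 provides $g$ with $|g|\le\varepsilon/(k+1)$ and $|tg'|\le\varepsilon$ such that $\psi-g$ cannot be both nonzero and have at most $k$ sign changes. We show that this forces $\varepsilon$ to exceed a positive constant.

Suppose that $q_a\ne\bar q$. Take $\lambda=\gamma/6$, and assume that $\varepsilon<\lambda/2$ and $M\varepsilon<|\bar q-q_a|\lambda/2$. Then $\psi-g<0$ outside the $a$-intervals. On the $a$-intervals, $\psi-g>0$ for $t\le1/M$, because there $\beta W\ge\gamma/e>3\lambda/2$. At a zero of $\psi-g$ we therefore have $t>1/M$ and $\beta W>\lambda/2$, whence $|g'|\le M\varepsilon<|\beta W'|$.

All zeros in an $a$-interval are thus crossings in the same direction, and there is at most one. So the set where $\psi-g>0$ meets each $a$-interval in an interval, possibly empty. This interval starts at 0 if the $a$-interval does. It is unbounded if the $a$-interval is unbounded and $q_a<\bar q$. Hence $\psi-g$ has at most $n_a+1$ sign changes, and at most $n_a$ if $q_a<\bar q$. In either case there are at most $k$, a contradiction.

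Suppose that $q_a=\bar q$. Then $\psi=(1-p_a)W-\lambda(1-W)$ is constant on each $a$-interval, and there are at most $k+1$ of these. If $W\ge1/2$ on an interval, then $\psi\ge\gamma/3$ there. If $W<1/2$, the values of $\lambda$ for which $|\psi|<\delta:=\gamma/(48(k+1))$ form a set of length less than $4\delta$. These sets cannot cover $[\gamma/12,\gamma/6]$, so for some $\lambda$ we have $|\psi|\ge\delta$ everywhere. If $\varepsilon<\gamma/48$, then $\psi-g$ is nonzero and has at most $n_a\le k$ sign changes, again a contradiction. □

Lemma 3.1(ii), Theorem 6.3, and (A.3) give the following result, in which $\mu$ is the Grötzsch ring function.

**Corollary 6.4.** *Let a randomized stationary policy $\sigma$ mix two actions at $x$, with mean intensity $\bar q$, and be nonrandomized elsewhere. For $0<\alpha'<\alpha''$, the infimum of $\sup_{\alpha'\le\alpha\le\alpha''}\Delta_\alpha(x;\varphi,\sigma)$ over $n$-switching stationary policies is*
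$$\exp\Big(-\frac{\pi^2n}{2\mu\big((\alpha'+\bar q)/(\alpha''+\bar q)\big)}+O(\ln n)\Big).$$

**7. More on the assumptions.** For one discount rate, the dependence of a strategy on past sojourn times can be removed (Feinberg 2004, Theorem 4.5). For two rates, Theorem 4.3 does not extend to such strategies, even if arbitrary nonrandomized strategies are allowed as replacements.

**Example 7.1.** State 0 has actions 1 and 2. Under action $a$, the process jumps to state $(a,j)$ with intensity $2^{-j}$, $j=1,2,\dots$. The states $(a,j)$ are absorbing and also have actions 1 and 2. Let $\{\tau_j\}$ be dense in $(0,\infty)$. The strategy $\sigma$ uses equal probabilities at state 0. At $(a,j)$ it uses action 1 if and only if the actual time is less than $\tau_j$. We show that no nonrandomized strategy is $\{\alpha_1,\alpha_2\}$-equivalent to $\sigma$ when $\alpha_1<\alpha_2$.

Suppose that $\varphi$ is such a strategy, with schedule $u$ at state 0. The probability of being at $(a,j)$ at time $t$ is $2^{-j}R_a(t)$ under $\varphi$ and $2^{-j}R(t)$ under $\sigma$, where
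$$R_a(t)=\int_0^te^{-s}u_a(s)\,ds,\qquad R=(R_1+R_2)/2.$$
The function $f_\tau(t)=e^{-\alpha_2t}-e^{-(\alpha_2-\alpha_1)\tau}e^{-\alpha_1t}$ is positive exactly for $t<\tau$. By equivalence, its integral against the probability of being at $(a,j)$ and using action 1 is the same under both strategies. For $\tau=\tau_j$ this gives
$$\int_0^\tau f_\tau\,(R_a-R)\,dt\ge0,\qquad a=1,2.$$
The two integrals sum to zero, so both vanish. By continuity they vanish for all $\tau$. Differentiation in $\tau$ gives $\int_0^\tau e^{-\alpha_1t}(R_a-R)\,dt=0$ for all $\tau$. Hence $u_a=1/2$ almost everywhere, a contradiction. □

Our schedules also use the intensities. The next statement shows that uncertainty about them is much more expensive than uncertainty about the discount rate. It resembles the second-order barrier for splitting methods (Sheng 1989).

**Proposition 7.2.** *Let $p=(p_1,p_2)$ be a positive probability vector and $0<\delta\le\bar q$. Consider the two pairs of intensities $(q_1,q_2)=(\bar q\pm\delta p_2,\ \bar q\mp\delta p_1)$. For every $\alpha>0$ and every pure schedule $u$ with at most $n$ switches, at least one of these pairs gives*
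$$\|h(u,\alpha)-h(p,\alpha)\|\ge\frac{\delta^2\gamma^2e^{-\alpha-\bar q}}{24(n+1)^2}.$$

*Proof.* Let $s=\alpha+\bar q$ and $y(t)=\int_0^t(u_1-p_1)$. The survival functions for the two pairs are $e^{-\bar qt\mp\delta y(t)}$. The two values of $\|h(u,\alpha)\|-\|h(p,\alpha)\|$ therefore add up to
$$2\int e^{-st}(\cosh\delta y-1)\,dt\ge\delta^2e^{-s}\int_0^1y^2\,dt.$$
On $[0,1]$, the function $y$ has at most $n+1$ linear pieces, with slopes at least $\gamma$ in absolute value. A piece of length $l$ contributes at least $\gamma^2l^3/12$. By convexity, the last integral is at least $\gamma^2/(12(n+1)^2)$. □

**8. Conclusion.** For stationary policies, each additional discount rate can be accommodated by one more switching point per randomization. Among sets of rates bounded away from zero, this can be continued indefinitely exactly when the series $\sum1/\alpha$ converges. For larger sets randomization cannot be eliminated, but it can be approximated with very few switches, provided that the intensities are known.

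Our bounds on the number of switches are sharp for stationary randomization between two actions. For $m\ge3$ actions, Theorem 4.1 and Corollary 6.2 leave a gap between the coefficients $m/2$ and $m-1$, and we have not closed it. We also do not know the correct dependence on $m$ in Theorem 4.3, or whether the existence part of Theorem 5.1 holds for all randomized policies.

**Appendix. Exponential polynomials and Laplace transforms.** A function has *at most $k$ sign changes* if $[0,\infty)$ can be split into $k+1$ intervals on each of which it is almost everywhere nonnegative or almost everywhere nonpositive. The first lemma is classical; see Krein and Nudel'man (1977).

**Lemma A.1.** *A nonzero linear combination of $k+1$ exponentials with distinct real exponents has at most $k$ real zeros, counted with multiplicity. A function that has at most $k$ sign changes and is orthogonal to $k+1$ such exponentials vanishes almost everywhere.*

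For a nonempty set $\Gamma\subset(0,\infty)$ and a bounded positive weight $v$ on $\Gamma$, define
$$Z_n(\Gamma,v)=\inf_{s_1,\dots,s_n>0}\ \sup_{s\in\Gamma}\ v(s)\prod_{j=1}^n\Big|\frac{s-s_j}{s+s_j}\Big|.\tag{A.1}$$
The infimum does not change if the points are required to be distinct and greater than $\inf\Gamma$. Indeed, moving a smaller point up to $\inf\Gamma$ decreases its factor, and each factor depends continuously on $s_j$, uniformly in $s$.

We use two known estimates. First, for an absolute constant $C_0$,
$$e^{-\pi\sqrt n}/s_*\le Z_n([s_*,\infty),1/s)\le C_0e^{-\pi\sqrt n}/s_*.\tag{A.2}$$
After the substitution $x=s_*/s$, the upper bound is the inequality of Ganelius (1976) in the form proved by Tanaka et al. (2018, Theorem 4.2 with $r=1$). The lower bound is Newman's averaging argument. For every $z>0$ we have $\int\ln|(s+z)/(s-z)|\,ds/s=\pi^2/2$. Hence the mean of the logarithm of the weighted product over $0\le\ln(s/s_*)\le L$ is at least $-\ln s_*-L/2-n\pi^2/(2L)$, and we take $L=\pi\sqrt n$.

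Second, Zolotarev's solution for an interval gives
$$\rho^{-n}\le Z_n([s',s''],1)\le2\rho^{-n},\qquad\rho=\exp\Big(\frac{\pi^2}{2\mu(s'/s'')}\Big).\tag{A.3}$$
Here $\mu(x)=\frac\pi2\mathbf K(\sqrt{1-x^2})/\mathbf K(x)$, and $\mathbf K$ is the complete elliptic integral of the first kind. See Beckermann and Townsend (2017, §3), whose $Z_n$ is the square of ours.

**Lemma A.2.** *Let $F$ be analytic for $\operatorname{Re}s>0$, satisfy $|F(s)|\le L/\operatorname{Re}s$, and vanish at distinct positive points $s_1,\dots,s_d$. Then, for $s>0$,*
$$s|F(s)|\le2e(d+1)L\prod_{j=1}^d\Big|\frac{s-s_j}{s+s_j}\Big|.$$

*Proof.* Fix $s$ and put $\varepsilon=s/(2d+2)$. In the half-plane $\operatorname{Re}z>\varepsilon$ we have $|F|\le L/\varepsilon$. Dividing by the Blaschke factors of this half-plane gives
$$|F(s)|\le\frac L\varepsilon\prod_{j:\,s_j>\varepsilon}\frac{|s-s_j|}{s+s_j-2\varepsilon}.$$
Each factor is at most $(1-2\varepsilon/s)^{-1}|s-s_j|/(s+s_j)$. If $s_j\le\varepsilon$, the latter expression is at least 1, so it may be inserted into the product. Finally, $(1-2\varepsilon/s)^{-d}\le e$. □

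**Lemma A.3.** *Let $Z_k=Z_k(\Gamma,v)>0$. Let $\psi$ be a real function whose Laplace transform converges absolutely on $\Gamma$ and satisfies $v(s)s|\hat\psi(s)|\le E$ there. Then there is a smooth function $g$ with*
$$|g(t)|\le4(k+1)E/Z_k,\qquad|tg'(t)|\le4(k+1)^2E/Z_k,$$
*such that $\psi-g$ either vanishes almost everywhere or has more than $k$ sign changes.*

*Proof.* Because $Z_k>0$, the set $\Gamma$ has more than $k$ points. Choose $s_0,\dots,s_k\in\Gamma$ at which
$$\prod_jv(s_j)\prod_{i<j}\Big|\frac{s_i-s_j}{s_i+s_j}\Big|$$
is at least half of its supremum. Put $B_j(s)=\prod_{i\ne j}(s-s_i)/(s+s_i)$. Replacing $s_j$ by any other point of $\Gamma$ shows that $v(s_j)|B_j(s_j)|\ge Z_k/2$.

Let $g_j$ be the inverse Laplace transform of $\hat g_j(s)=s_jB_j(s)/(s+s_j)^2$. On the imaginary axis, $|\hat g_j(\mathrm iy)|=s_j/(y^2+s_j^2)$, so the inversion formula gives $|g_j|\le1/2$. Because $g_j(0)=0$, the transform of $tg_j'$ is
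$$-(s\hat g_j)'=-\hat g_j(s)\Big[\frac{s_j-s}{s_j+s}+\sum_{i\ne j}\frac{2s_is}{s^2-s_i^2}\Big].$$
Each of the $k+1$ terms in brackets has modulus at most 1 on the imaginary axis. Hence $|tg_j'|\le(k+1)/2$.

Set
$$g=\sum_{j=0}^k\frac{4s_j\hat\psi(s_j)}{B_j(s_j)}\,g_j.$$
Each coefficient is at most $8E/Z_k$ in absolute value, which gives both bounds. Moreover, $\hat g(s_j)=\hat\psi(s_j)$ for all $j$, so Lemma A.1 applies to $\psi-g$. □

The last lemma uses the following Remez-type inequality of Borwein and Erdélyi (1997). Let $0<\lambda_1<\lambda_2<\cdots$ and $\sum_i1/\lambda_i<\infty$. For each $\eta>0$ there is a constant $C$, depending only on $\eta$ and the sequence, such that
$$\sup_{[0,\varrho]}|f|\le C\sup_A|f|$$
for every $f\in\operatorname{span}\{1,x^{\lambda_1},x^{\lambda_2},\dots\}$ and every set $A\subset[\varrho,1]$ of measure at least $\eta$.

**Lemma A.4.** *For such a sequence and for $\varepsilon,\eta,L>0$, there is a constant $C$ with the following property. If $Q(t)=1+\sum_{i=1}^dc_ie^{-\lambda_it}$, with $d$ arbitrary, satisfies $|Q|\le L$ on a subset of $[0,\varepsilon]$ of measure at least $\eta$, then*
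$$|Q(z)-1|\le Ce^{-\lambda_1\operatorname{Re}z/2}\quad\text{for }\operatorname{Re}z-|\operatorname{Im}z|\ge2\varepsilon.$$

*Proof.* All constants below are independent of $Q$. The Remez-type inequality with $x=e^{-t}$ and $\varrho=e^{-\varepsilon}$ shows that $R(t)=Q(t+\varepsilon)-1$ satisfies $|R|\le C_1$ on $[0,\infty)$. Its Laplace transform $F$ is rational, has only simple poles among the points $-\lambda_i$, vanishes at infinity, and satisfies $|F|\le C_1$ on the line $\operatorname{Re}s=1$.

The product $b(s)=\prod_{i\le d}(s+\lambda_i)/(2+\lambda_i-s)$ has modulus 1 on this line, and $bF$ is analytic to the left of it. By the maximum principle, for $\operatorname{Re}s\le1$,
$$|F(s)|\le\frac{C_1}{|b(s)|}\le C_1\exp\sum_{i=1}^\infty\frac{|2-2s|}{|s+\lambda_i|}.$$
Consider the contour formed by the rays $s=-\lambda_1/2+re^{\pm3\pi\mathrm i/4}$, $r\ge0$. On it, $|s+\lambda_i|\ge(r+\lambda_i)/6$. The sum in the exponent is therefore at most $C_2(1+r)\sum_i(r+\lambda_i)^{-1}$, which is $o(r)$ as $r\to\infty$.

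For $\operatorname{Re}z-|\operatorname{Im}z|\ge\varepsilon$, the residue theorem gives $R(z)=(2\pi\mathrm i)^{-1}\int e^{sz}F(s)\,ds$ along this contour. On the contour, $|e^{sz}|\le e^{-\lambda_1\operatorname{Re}z/2-r\varepsilon/\sqrt2}$. Integration in $r$ completes the proof. □
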